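# Linear Regression with Non-Gaussian Model Uncertainty: How Much Can Randomness Help?

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unobserved Gaussian perturbation of a regression matrix can lower the Cramér Rao bound (CRB), but in one direction only. We determine how far this effect extends when the entries of the perturbation are independent with a common, known, zero-mean sub-Gaussian law, and the additive noise is Gaussian with known variance. There are exactly three cases, of which the Gaussian law is the first. For any other law of positive lower MMSE dimension, including every law with a density, the number of directions that improve by a fixed factor is at most logarithmic in the ratio of perturbation power to nominal power. This holds uniformly in the dimension, the unknown vector and the noise level, and the logarithmic order is attained. For all remaining laws, including every discrete law, there are unknown vectors at which the CRB is arbitrarily close to that of an observed perturbation.**

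For finite alphabets, orthogonal columns of equal norm and a fixed power ratio, we show that this last effect has a sharp threshold which is set by the entropy of the law.

***Index Terms*—Cramér Rao bound, Random model matrix, Non-Gaussian uncertainty, MMSE dimension, Linear models.**

## I. Introduction

Many estimation problems take the form $\mathbf y=\mathbf G\mathbf x+\mathbf w$, where $\mathbf x$ is an unknown deterministic vector, $\mathbf w$ is Gaussian noise, and the $N\times K$ matrix $\mathbf G$ fluctuates around a known mean $\mathbf H$. One expects such fluctuations to be harmful. However, the noise which they create depends on $\mathbf x$, so it also carries information.

Wiesel, Eldar and Yeredor [1] made this precise for independent, identically distributed (i.i.d.) Gaussian fluctuations of variance $\sigma_h^2$. They showed that an observed perturbation lowers the Cramér Rao bound (CRB) in all $K$ directions. An unobserved one may lower it too, but in a single direction, because it reveals only $\|\mathbf x\|$. They left open whether their results extend to other distributions. Later work on the benefit of perturbations treats sign measurements [2] and rank deficient matrices [3], again in the Gaussian case.

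There is reason to hope for much more from other laws. By a theorem of Marcinkiewicz [4], the distribution of a linear form in i.i.d. non-Gaussian variables with all moments determines the coefficients up to order and sign. This fact underlies unlinked regression [5], [6]. It suggests that every non-Gaussian perturbation informs us about all the coordinates of $\mathbf x$, but does not say how much.

The main part of this paper settles the question for all sub-Gaussian laws, up to constants that depend on the law. The answer is governed by the lower minimum mean squared error (MMSE) dimension of Wu and Verdú [7]. For a non-Gaussian law of positive dimension, the largest possible $k$th eigenvalue of the normalized information in the perturbation is $e^{-\Theta(k)}$. Hence only $O(\log(2+\Gamma))$ directions can improve by a fixed factor, where $\Gamma=N\sigma_h^2/\lambda_{\min}(\mathbf H^T\mathbf H)$, and this order is attained. If the dimension is zero, we construct vectors $\mathbf x$ for which hiding the perturbation costs arbitrarily little.

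In the second part we ask how large these vectors must be. We also give a finite sample bound on the mean squared error (MSE) of biased estimators.

The closest general bound that we know is due to Barnes and Özgür [8], who control the trace of a Fisher information matrix (FIM) by a mutual information. We adapt their idea in Section V. It yields only a $1/k$ decay of the eigenvalues, with a constant that grows with $\|\mathbf x\|$. Our exponential bound combines two other existing ideas. The first is to extract a Bernoulli component from a random variable [9], which Varjú [10] does scale by scale. The second is that sums of independent indicators with matching power sums are exponentially close in distribution [11], [12]. The finite alphabet construction is a random subset sum argument, as in [13]. To our knowledge, the eigenvalue bounds and the resulting classification are new.

Section II defines the model, and Section III classifies the laws. Section IV draws the consequences for the CRB. Section V treats vectors of limited norm. Examples and conclusions follow in Sections VI and VII.

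We write $\lambda_k(\cdot)$ for the $k$th largest eigenvalue, $\mathbf 1$ for the all-ones vector, $*$ for convolution and $\widehat f(t)=\int e^{itz}f(z)dz$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the $L^1$ (or total variation) and $L^2$ norms. Logarithms are natural. Positive constants $c$ and $C$ depend only on the normalized law of the perturbation, and may change from line to line.

## II. Problem formulation

We observe

$$\mathbf y=(\mathbf H+\mathbf W)\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

where $\mathbf H$ has full column rank and rows $\mathbf h_i^T$. The entries of $\mathbf W$ are i.i.d. copies of $\sigma_h\xi$, independent of $\mathbf w$. The law $\mu$ of $\xi$ has zero mean and unit variance, and is sub-Gaussian:

$$E\{e^{t\xi}\}\le e^{\kappa t^2/2}\quad\text{for some }\kappa\text{ and all real }t.\tag{2}$$

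The quantities $\mathbf H$, $\mu$, $\sigma>0$ and $\sigma_h>0$ are known. These assumptions hold throughout.

Let $\mathbf a=\sigma_h\mathbf x/\sigma$ and $\rho=\|\mathbf a\|^2$. Each residual $(y_i-\mathbf h_i^T\mathbf x)/\sigma$ is a copy of

$$z=\mathbf a^T\boldsymbol\xi+v,$$

where $\boldsymbol\xi$ has $K$ i.i.d. entries of law $\mu$, and $v$ is independent with standard normal density $g$. The density of $z$ is $p(z)=E\{g(z-\mathbf a^T\boldsymbol\xi)\}$. Differentiating under the expectation shows that the score of $y_i$ is $(\mathbf h_ir+\sigma_h\mathbf s)/\sigma$, where

$$r=E\{v|z\},\qquad \mathbf s=E\{\boldsymbol\xi v|z\}.$$

Define $\mathbf Q(\mathbf a)=E\{\mathbf s\mathbf s^T\}$, which is the FIM for estimating $\mathbf a$ from $z$. The FIM $\mathbf J=\mathbf{CRB}^{-1}$ of (1) satisfies

$$\begin{aligned}\sigma^2\mathbf d^T\mathbf J\mathbf d&=\sum_iE\{(r\,\mathbf h_i^T\mathbf d+\sigma_h\mathbf d^T\mathbf s)^2\}\\&=E\{r^2\}\|\mathbf H\mathbf d\|^2+2\sigma_h(\mathbf 1^T\mathbf H\mathbf d)E\{r\,\mathbf d^T\mathbf s\}+N\sigma_h^2\,\mathbf d^T\mathbf Q\mathbf d.\end{aligned}\tag{3}$$

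Our two benchmarks are the unperturbed model and the model in which $\mathbf W$ is observed. Their FIMs are

$$\mathbf J_0=\frac{\mathbf H^T\mathbf H}{\sigma^2},\qquad\mathbf J_{\rm obs}=\frac{\mathbf H^T\mathbf H+N\sigma_h^2\mathbf I}{\sigma^2},$$

with inverses $\mathbf{CRB}_0$ and $\mathbf{CRB}_{\rm obs}$. We have

$$E\{r^2\}\le1,\qquad\mathbf Q\preceq\mathbf I,\qquad\frac{\mathbf J_0}{1+\rho}\preceq\mathbf J\preceq\mathbf J_{\rm obs}.\tag{4}$$

The upper bounds follow from Jensen's inequality. The lower bound follows by applying the Cauchy–Schwarz inequality to $E\{(r\,\mathbf h_i^T\mathbf d+\sigma_h\mathbf d^T\mathbf s)z\}=\mathbf h_i^T\mathbf d$.

Finally, for $A>0$ let

$$m(A)=A^2E\{(\xi-E\{\xi|A\xi+v\})^2\}=E\{(v-E\{v|A\xi+v\})^2\}.$$

The lower MMSE dimension of $\mu$ is $D=\liminf_{A\to\infty}m(A)$. If $\mu$ is a mixture of an absolutely continuous law and a discrete law, then $D$ equals the weight of the continuous part [7]. We use this fact only to identify examples. Our proofs also cover singular laws.

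### A. Comparison to the Gaussian model

If $\mu$ is Gaussian, then $z\sim\mathcal N(0,1+\rho)$ and

$$\mathbf Q=\frac{2\mathbf a\mathbf a^T}{(1+\rho)^2}.\tag{5}$$

In this case (3) reduces to the FIM in [1, Eq. (40)]. The restriction to one direction reflects the rank of (5), so we study the spectrum of $\mathbf Q$ for general $\mu$.

## III. Information in the perturbation

Define

$$\Lambda_k=\sup_{K\ge k}\ \sup_{\mathbf a\in\mathbb R^K}\lambda_k(\mathbf Q(\mathbf a))\le 1.$$

This number depends only on $\mu$ and $k$.

*Theorem 1:* Let $\mu$ have zero mean and unit variance, and satisfy (2).

1. If $\mu$ is Gaussian, then $\Lambda_1=1/2$ and $\Lambda_k=0$ for $k\ge2$.
2. If $\mu$ is not Gaussian and $D>0$, then
$$e^{-Ck}\le\Lambda_k\le Ce^{-ck}\quad\text{for all }k\ge1.\tag{6}$$
The lower bound holds already at a vector $\mathbf a\in\mathbb R^k$ with $\rho\le1$.
3. If $D=0$, then $\Lambda_k=1$ for all $k\ge1$.

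The first statement follows from (5). The others are proved in the next three subsections.

### A. Positive dimension - upper bound

Assume $D>0$. We split $\mathbf a$ into its $n$ largest coordinates and the rest. The large coordinates suppress the high frequencies of $p$. At low frequencies, the remaining coordinates matter almost entirely through $n$ power sums. We work in $L^1$ at each scale so that no factor depending on $\|\mathbf a\|$ is lost.

Let $\varphi(t)=E\{e^{it\xi}\}=1-t^2/2+O(t^3)$. Fix $\tau\in(0,1]$ such that $\varphi$ has no zero in the complex disc $|\zeta|\le2\tau$, and

$$\left|\frac{\varphi'(\zeta)}{\varphi(\zeta)}\right|\le2|\zeta|\ \text{ on that disc},\qquad|\varphi(u)|\le e^{-u^2/4}\ \text{ on }[-\tau,\tau].\tag{7}$$

Fix a smooth even function $\chi$ which equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $\ell>0$, define a lowpass kernel and two bandpass kernels by

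$$\widehat\Psi_\ell(t)=\chi(\ell t),\qquad\Theta_\ell=\Psi_\ell-\Psi_{2\ell},\qquad\Omega_\ell=\Psi_{\ell/2}-\Psi_{4\ell}.$$

The transform $\widehat\Theta_\ell$ is supported in $1/4\le\ell|t|\le1$, where $\widehat\Omega_\ell=1$. Hence $\Theta_\ell=\Theta_\ell*\Omega_\ell$. The next two lemmas are proved in Appendix A.

*Lemma 1:* Assume $D>0$. Let $\nu$ be the law of $\sum_{j=1}^na_j\xi_j$, where all $|a_j|\ge\tau\ell$. Then $\|\nu*\Theta_\ell\|_1\le Ce^{-cn}$.

*Lemma 2:* Let $\mathbf a$ be a vector of any length with all $|a_j|\le\tau\ell$. Let $\mathbf d$ be a unit vector with $\sum_jd_ja_j^l=0$ for $l=1,\dots,n$. Define the signed measure

$$\gamma(S)=E\{\mathbf d^T\boldsymbol\xi\;1[\mathbf a^T\boldsymbol\xi\in S]\}.$$

Then $\|\gamma*\Psi_\ell\|_1\le C2^{-2n/3}$.

*Proof of the upper bound in (6):* Let $n\ge1$ and $K>2n$, and order the coordinates so that $|a_1|\ge\dots\ge|a_K|$. Take a unit vector $\mathbf d$ satisfying the $2n$ linear conditions

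$$d_1=\dots=d_n=0,\qquad\sum_{j>n}d_ja_j^l=0,\quad l=1,\dots,n.\tag{8}$$

If $a_n=0$, then $\mathbf d^T\boldsymbol\xi$ is independent of $(v,z)$, so $\mathbf d^T\mathbf s=0$. Otherwise, let $\nu$ be the law in Lemma 1 for the first $n$ coordinates, and let $\gamma$ be the measure in Lemma 2 for the others. Note that $\|\gamma\|_1\le E|\mathbf d^T\boldsymbol\xi|\le1$. Since $vg(v)=-g'(v)$,

$$f:=p\,\mathbf d^T\mathbf s=-\nu*\gamma*g'.$$

Set $\ell_i=2^{-i}|a_n|/\tau$. Then $\Psi_{\ell_i}=\Psi_{\ell_0}+\Theta_{\ell_1}+\dots+\Theta_{\ell_i}$, and $f*\Psi_{\ell_i}\to f$ in $L^1$. Therefore

$$\|f\|_1\le\|\gamma*\Psi_{\ell_0}\|_1\|g'\|_1+\sum_{i\ge1}\|\nu*\Theta_{\ell_i}\|_1\|\Omega_{\ell_i}*g'\|_1.\tag{9}$$

We have $\|\Omega_\ell*g'\|_1\le\|\Omega_\ell'\|_1\le C/\ell$. Since $\Omega_\ell$ integrates to zero, we also have

$$\|\Omega_\ell*g'\|_1\le\|g''\|_1\int|z\,\Omega_\ell(z)|dz\le C\ell.$$

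Moreover, $\sum_i\min\{\ell_i,1/\ell_i\}\le4$ for every value of $a_n$. Applying the two lemmas in (9) now gives $E|\mathbf d^T\mathbf s|=\|f\|_1\le Ce^{-cn}$.

By Jensen's inequality, $E\{(\mathbf d^T\mathbf s)^4\}\le3E\{(\mathbf d^T\boldsymbol\xi)^4\}\le C$. Hölder's inequality then yields

$$\mathbf d^T\mathbf Q\mathbf d\le\left(E|\mathbf d^T\mathbf s|\right)^{2/3}\left(E\{(\mathbf d^T\mathbf s)^4\}\right)^{1/3}\le Ce^{-cn}.$$

The subspace (8) has codimension at most $2n$, so $\Lambda_{2n+1}\le Ce^{-cn}$. The claim follows because $\Lambda_k$ is nonincreasing and at most one. ■

### B. Non-Gaussian laws - lower bound

The moment generating function $M(\zeta)=E\{e^{\zeta\xi}\}$ is entire, and is of order at most two by (2). If it had no zeros, Hadamard's theorem would make it the exponential of a quadratic, and $\mu$ would be Gaussian. Thus every non-Gaussian $\mu$ has a complex zero of $M$, which we use to isolate one coordinate at a time.

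Specifically, Appendix B shows that for a small $\eta\in(0,1]$ depending on $\mu$,

$$a_j=\frac{1+\eta j/k}{2\sqrt k},\quad j=1,\dots,k\qquad\Longrightarrow\qquad\mathbf Q(\mathbf a)\succeq e^{-Ck}\mathbf I.\tag{10}$$

This vector has $\rho\le1$, which completes the second statement of Theorem 1.

### C. Dimension zero

In this case the scalar $z$ can reveal all the $K+1$ variables that formed it. We call $\mathbf a$ *$\epsilon$-decodable* if some measurable function $F$ satisfies

$$\Pr\{\|F(z)-(\boldsymbol\xi,v)\|>\epsilon\}\le\epsilon.$$

*Lemma 3:* If $D=0$, then for every $K$ and $\epsilon>0$ there is an $\epsilon$-decodable $\mathbf a\in\mathbb R^K$. The decoder $F$ may be taken continuous.

*Proof:* By Lusin's theorem, continuity costs an arbitrarily small increase in the error probability. We use induction on $K$. For $K=0$ we have $z=v$.

Let $z'=\sum_{j<K}a_j\xi_j+v$ have a continuous $\epsilon/4$-decoder $F_0$. Choose $A_n\to\infty$ with $m(A_n)\to0$, and put $e_n(u)=E\{v|A_n\xi_K+v=u\}$. The functions

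$$(b,u)\mapsto e_n(A_nb+u)-u$$

tend to zero in probability under $\mu\otimes\mathcal N(0,1)$. The variable $z'$ has a density and is independent of $\xi_K$. Hence the law of $(\xi_K,z')$ is absolutely continuous with respect to $\mu\otimes\mathcal N(0,1)$, and the same convergence holds under this law.

Write $z_n=A_n\xi_K+z'$. We have shown that $e_n(z_n)\to z'$ in probability. Consequently $F_0(e_n(z_n))\to F_0(z')$ in probability, and clearly $z_n/A_n\to\xi_K$. Taking $a_K=A_n$ with $n$ large completes the induction. ■

*Lemma 4:* If $\mathbf a$ is $\epsilon$-decodable with $0<\epsilon\le1$, then

$$\mathbf Q\succeq(1-C\sqrt\epsilon)\mathbf I,\qquad\mathbf J\succeq(1-C\sqrt\epsilon)\mathbf J_{\rm obs},$$

where $C$ depends only on an upper bound for $E\{\xi^4\}$.

*Proof:* Let $b^2+\|\mathbf d\|^2=1$ and $X=(b+\mathbf d^T\boldsymbol\xi)v$. Then $E\{X^2\}=1$ and $E\{X^4\}\le C$. Let $\tilde X$ be the same expression evaluated at $F(z)$. Outside an event of probability at most $\epsilon$,

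$$|X-\tilde X|\le\epsilon\left(|v|+|b+\mathbf d^T\boldsymbol\xi|+1\right).$$

Let $[\cdot]$ denote clipping to the interval $[-\epsilon^{-1/4},\epsilon^{-1/4}]$. Then $E\{(X-[X])^2\}\le C\sqrt\epsilon$ and $E\{([X]-[\tilde X])^2\}\le C\epsilon^2+4\sqrt\epsilon$. The MMSE of $X$ given $z$ is therefore at most $C\sqrt\epsilon$.

Since $E\{X|z\}=br+\mathbf d^T\mathbf s$, we obtain $E\{(br+\mathbf d^T\mathbf s)^2\}\ge1-C\sqrt\epsilon$. The first claim is the case $b=0$. The second follows by rescaling and summing over the rows in (3). ■

Lemmas 3 and 4 give the third statement of Theorem 1.

## IV. Cramér Rao bound

For $\beta>1$, let $n_\beta(\mathbf x)$ be the number of eigenvalues of $\mathbf J_0^{-1}\mathbf J$ that exceed $\beta$. Equivalently, it is the largest dimension of a subspace whose nonzero vectors satisfy

$$\mathbf u^T\mathbf{CRB}\,\mathbf u<\beta^{-1}\,\mathbf u^T\mathbf{CRB}_0\mathbf u.$$

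Thus $n_\beta$ counts the directions in which the perturbation helps by more than a factor $\beta$. Recall that $\Gamma=N\sigma_h^2/\lambda_{\min}(\mathbf H^T\mathbf H)$.

*Theorem 2:* Consider the model (1)-(2), and let $\beta>1$.

1. If $D>0$, then for all $N$, $K$, $\mathbf H$, $\sigma$, $\sigma_h$ and $\mathbf x$,
$$n_\beta(\mathbf x)\le C\log\left(2+\frac{\Gamma}{(\sqrt\beta-1)^2}\right).\tag{11}$$
2. If $\mu$ is not Gaussian and $\mathbf H^T\mathbf H=\lambda\mathbf I$, then some $\mathbf x$ with $\rho\le1$ satisfies
$$n_\beta(\mathbf x)\ge\min\{K,\,c\log(\Gamma/\beta)\}-2.$$
3. If $D=0$, then for every $\mathbf H$ there is a sequence of vectors $\mathbf x$ along which $\mathbf{CRB}\to\mathbf{CRB}_{\rm obs}$.

*Proof:* Applying the Cauchy–Schwarz inequality in (3) gives

$$\sigma\sqrt{\mathbf d^T\mathbf J\mathbf d}\le\|\mathbf H\mathbf d\|+\sigma_h\sqrt{N\mathbf d^T\mathbf Q\mathbf d}.$$

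On the orthogonal complement of the $k-1$ leading eigenvectors of $\mathbf Q$, it follows that

$$\mathbf d^T\mathbf J\mathbf d\le\left(1+\sqrt{\Gamma\Lambda_k}\right)^2\mathbf d^T\mathbf J_0\mathbf d.\tag{12}$$

Hence $n_\beta\le k-1$ whenever $\Gamma\Lambda_k\le(\sqrt\beta-1)^2$. This is trivially true if $k>K$ as well. Theorem 1 now gives (11).

For the second claim, take $k\le K$ and pad the vector (10) with zeros. The leading $k\times k$ block of $\mathbf Q$ is unchanged. The vectors $\mathbf d$ that are supported on this block and satisfy $\mathbf 1^T\mathbf H\mathbf d=0$ form a space of dimension at least $k-1$. On this space, (3) gives

$$\mathbf d^T\mathbf J\mathbf d\ge\Gamma e^{-Ck}\,\mathbf d^T\mathbf J_0\mathbf d.\tag{13}$$

Choose the largest $k\le K$ with $\Gamma e^{-Ck}>\beta$. If there is none, the claim with $c=1/C$ is trivial.

The third claim follows from Lemmas 3 and 4 and from (4). ■

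*Corollary 1:* Let $\mathbf H^T\mathbf H=\lambda\mathbf I$, and define

$$\mathcal R=\inf_{\mathbf x}\frac{\mathrm{Tr}\{\mathbf{CRB}\}}{\mathrm{Tr}\{\mathbf{CRB}_0\}}.$$

If $D=0$, then $\mathcal R=1/(1+\Gamma)$. If $\mu$ is a fixed non-Gaussian law with $D>0$ and $K\to\infty$, then

$$\mathcal R\to1\ \text{ when }\log(2+\Gamma)=o(K),\qquad\mathcal R\to0\ \text{ when }\log\Gamma\ge C_0K,$$

where $C_0$ depends only on $\mu$.

*Proof:* The first claim follows from Theorem 2 and (4).

At $\mathbf x=\mathbf 0$ we have $\mathbf J=\mathbf J_0$, so $\mathcal R\le1$. At every $\mathbf x$, the ratio of traces is at least $(1-n_\beta/K)/\beta$. Using (11), and letting $K\to\infty$ and then $\beta\to1$, proves the first limit.

For the second limit, use (13) with $k=K$ for $K-1$ of the eigenvalues, and (4) with $\rho\le1$ for the last. This gives $\mathcal R\le e^{CK}/\Gamma+2/K$, so $C_0=2C$ suffices. ■

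These bounds also apply asymptotically to biased estimators. Stacking $T$ copies of $\mathbf H$, as in [1, Example II], multiplies $\mathbf J$ and $\mathbf J_0$ by $T$ and leaves $\Gamma$ and $n_\beta$ unchanged. As $T\to\infty$, the CRB bounds the local asymptotic minimax risk of all estimators [14, Ch. 8].

### A. Comparison to the Gaussian model

For Gaussian $\mu$, (12) with $k=2$ gives $n_\beta\le1$ and $\mathcal R\ge1-1/K$, in agreement with [1]. By Theorem 2, the Gaussian is the only law in our class for which $n_\beta$ stays bounded over all problems. Yet for a fixed law with a density, the pessimistic conclusion largely survives. A fixed improvement in a fixed fraction of the directions requires $\Gamma$ to be exponential in $K$.

## V. Estimation with limited norm

The vectors in Lemma 3 may be very long. We now show that $\rho=\sigma_h^2\|\mathbf x\|^2/\sigma^2$ must indeed be exponential in $K$ for $\mathbf Q$ to approach $\mathbf I$, and we find the exact exponent for finite alphabets.

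*Theorem 3:* In the model (1)-(2),

$$\mathrm{Tr}\{\mathbf Q\}\le2\kappa\log(2\rho+6).\tag{14}$$

Suppose further that $\mu$ has finite support and entropy $\mathcal H$. Let $K\to\infty$ with $\mathbf H^T\mathbf H=\lambda\mathbf I$ and $\Gamma$ fixed. Then

$$\inf_{\mathbf x:\ \rho\le e^{2RK}}\frac{\mathrm{Tr}\{\mathbf{CRB}\}}{\mathrm{Tr}\{\mathbf{CRB}_{\rm obs}\}}\tag{15}$$

tends to one if $R>\mathcal H$, and has lower limit greater than one if $0<R<\mathcal H$.

*Proof:* See Appendices C and D. ■

To pass from $\mathbf Q$ to $\mathbf J$, choose an orthonormal basis in which $K-1$ vectors satisfy $\mathbf 1^T\mathbf H\mathbf d=0$. Using (3) for these vectors and (4) for the last gives

$$\sigma^2\mathrm{Tr}\{\mathbf J\}\le\mathrm{Tr}\{\mathbf H^T\mathbf H\}+N\sigma_h^2\left(1+\mathrm{Tr}\{\mathbf Q\}\right).\tag{16}$$

*Corollary 2:* Let $\mathbf H^T\mathbf H=\lambda\mathbf I$ and $\mathbf x\sim\mathcal N(\mathbf x_0,\omega^2\mathbf I)$. Every estimator, biased or not, satisfies

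$$E\|\widehat{\mathbf x}-\mathbf x\|^2\ge\frac{K\sigma^2}{\lambda+\sigma^2/\omega^2}\cdot\frac1{1+\Gamma(1+\bar q)/K},\tag{17}$$

with $\bar q=2\kappa\log(2E\{\rho\}+6)$. If $D>0$, one may instead take $\bar q=C$.

*Proof:* The van Trees inequality [15] bounds the left side from below by $K^2/(E\,\mathrm{Tr}\{\mathbf J\}+K/\omega^2)$. Apply (16). Then bound $E\,\mathrm{Tr}\{\mathbf Q\}$ either by (14) and Jensen's inequality, or by $\sum_k\Lambda_k\le C$. ■

### A. Comparison to the Gaussian model

The first factor in (17) is the exact MMSE of the unperturbed model. For Gaussian $\mu$, (5) allows $\bar q=1/2$, so the perturbation is asymptotically of no help when $\Gamma=o(K)$. The same conclusion holds for every fixed law with $D>0$. It holds for all sub-Gaussian laws when $\Gamma\log(2+E\{\rho\})=o(K)$.

## VI. Examples

*Example I:* Let $\mathbf H^T\mathbf H=\lambda\mathbf I$, fix $\Gamma$, and let $K\to\infty$. If the entries of $\mathbf W$ are uniform on an interval, as in the usual model of rounding errors, then $\mathcal R\to1$. If they are uniform on a centered grid of $L\ge2$ points with the same variance, then $\mathcal R=1/(1+\Gamma)$, however fine the grid. The grid size instead determines the threshold for reaching this value, which is $\rho=L^{(2+o(1))K}$.

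*Example II:* The constants in (6) must depend on $\mu$, even among laws with smooth densities and $\kappa=1$. Let $\xi$ be the sum of $\sqrt{1-\eta^2}$ times a random sign and an independent $\mathcal N(0,\eta^2)$ variable. A continuous $\epsilon$-decoder for random signs is a $2\epsilon$-decoder for this law when $\eta$ is small. By Lemma 4, $\Lambda_k\to1$ as $\eta\to0$ for each $k$.

*Example III:* The bound (11) needs identically distributed entries, even in the Gaussian case. Let $K$ divide $N$. Perturb one entry of each row by an independent $\mathcal N(0,\sigma_h^2)$ variable, using every column $N/K$ times. With $\mathbf H^T\mathbf H=\lambda\mathbf I$ and all $x_j=\sigma/\sigma_h$, the Gaussian FIM formula [1, Lemma 1] gives

$$\mathbf J=\tfrac12(1+\Gamma/K)\,\mathbf J_0.$$

All $K$ directions therefore improve by more than a factor $\beta$ once $\Gamma>(2\beta-1)K$.

## VII. Conclusions

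We determined how many directions can benefit from an unobserved i.i.d. sub-Gaussian perturbation of a regression matrix. The largest possible number is one for the Gaussian law. It is of order $\log\Gamma$, for large $\Gamma$ and $K$, for the other laws of positive lower MMSE dimension. For laws of dimension zero, all directions can benefit, and the CRB of an observed perturbation is approached at suitable vectors.

The two exponential rates in (6) are not matched, and we have not identified the best rate for any particular law. In addition, our constructions concern the CRB. They do not show how many measurements an estimator needs in order to approach it.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

The MMSE of $\xi$ given $A\xi+v$ is positive and nonincreasing in $A$. Together with $D>0$, this gives

$$\delta:=\inf_{A\ge\tau}m(A)\in(0,1].$$

By rescaling, we may assume $\ell=1$.

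We first show that if $|a|\ge\tau$, then $a\xi$ has the law of $U+\varepsilon V$, where $\varepsilon$ is a uniform sign independent of $(U,V)$, and

$$V\in\{0\}\cup[\delta/14,1],\qquad\Pr\{V\ne0\}\ge\delta^2/96.\tag{18}$$

Put $T=\sqrt{96/\delta}$ and $A=|a|T/2\ge\tau$. Given $A\xi+v$, draw a conditionally independent copy $\xi'$ of $\xi$, and define $v'$ by $A\xi'+v'=A\xi+v$. The pair $(\xi,\xi')$ is exchangeable, and $v'$ is standard normal. Hence $Y=A|\xi-\xi'|=|v-v'|$ satisfies

$$E\{Y^2\}=2m(A)\ge2\delta,\qquad E\{Y^4\}\le48.$$

The events $Y<\sqrt{\delta/2}$ and $Y>T$ each contribute at most $\delta/2$ to $E\{Y^2\}$. The event $\sqrt{\delta/2}\le Y\le T$ therefore has probability at least $\delta/T^2=\delta^2/96$. On this event, set

$$U=\frac{a(\xi+\xi')}2,\qquad V=\frac{|a(\xi-\xi')|}2=\frac YT,\qquad\varepsilon=\mathrm{sign}(a(\xi-\xi')).$$

Elsewhere, set $U=a\xi$ and $V=0$, and draw $\varepsilon$ independently. By exchangeability, $\varepsilon$ is uniform given $(U,V)$. This proves (18).

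Apply this decomposition independently to each $a_j\xi_j$, and condition on all the pairs $(U_j,V_j)$. The conditional law of the sum, convolved with $\Theta_1$, is a translate of the function $f$ with

$$\widehat f(t)=\widehat\Theta_1(t)\prod_{j=1}^n\cos(V_jt).$$

Let $n'$ be the number of nonzero $V_j$, and let $q=\cos(\delta/56)<1$. On $1/4\le|t|\le1$, each of the corresponding $n'$ cosines lies in $(0,q]$. Thus $|\widehat f|+|\widehat f'|\le C(n+1)q^{n'}$ there, and $\widehat f$ vanishes elsewhere. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|f\|_1\le\sqrt\pi\,\big\|\sqrt{1+z^2}f\big\|_2\le C\big(\|\widehat f\|_2+\|\widehat f'\|_2\big)\le C(n+1)q^{n'}.$$

Finally, $E\{q^{n'}\}\le(1-(1-q)\delta^2/96)^n$. Averaging over the pairs proves the lemma. ■

### B. Proof of Lemma 2

Write $\psi(u)=\varphi'(u)/\varphi(u)=\sum_{l\ge1}c_lu^l$. By (7) and Cauchy's estimate, $|c_l|\le2(2\tau)^{1-l}$. Hence

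$$\Big|\psi(u)-\sum_{l\le n}c_lu^l\Big|\le2^{2-n}|u|,\qquad|u|\le\tau.$$

For $|t|\le1/\ell$ we have all $|ta_j|\le\tau$, and

$$\widehat\gamma(t)=-i\Big[\prod_j\varphi(ta_j)\Big]\sum_jd_j\psi(ta_j).$$

The conditions on $\mathbf d$ cancel the first $n$ terms of the series. Using (7) and $\sum_j|d_ja_j|\le\|\mathbf a\|$, we obtain

$$|\widehat\gamma(t)|\le2^{2-n}\,|t|\,\|\mathbf a\|\,e^{-t^2\|\mathbf a\|^2/4},\qquad|t|\le1/\ell.$$

Let $f=\gamma*\Psi_\ell$ and $B=\max\{\ell,\|\mathbf a\|\}$. Plancherel's theorem gives $\|f\|_2^2\le C4^{-n}/B$. In addition,

$$\int|zf(z)|dz\le C\,E\{|\mathbf d^T\boldsymbol\xi|(|\mathbf a^T\boldsymbol\xi|+\ell)\}\le CB.$$

Splitting $\int|f|$ at $|z|=LB$ yields $\|f\|_1\le C(\sqrt L\,2^{-n}+1/L)$. Take $L=2^{2n/3}$. ■

## Appendix B: Proof of (10)

Let $\zeta_0\ne0$ be a zero of $M$, of multiplicity $n$. Choose $\eta\in(0,1]$ such that

$$|M(\zeta_0u)|\ge c|u-1|^n\quad\text{for real }u\text{ with }|u-1|\le\eta.$$

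For a unit vector $\mathbf d\in\mathbb R^k$, consider the entire function

$$\begin{aligned}L(\zeta)&=E\{\mathbf d^T\mathbf s\,e^{\zeta z}\}=E\{\mathbf d^T\boldsymbol\xi\,v\,e^{\zeta z}\}\\&=\zeta e^{\zeta^2/2}\sum_jd_jM'(\zeta a_j)\prod_{l\ne j}M(\zeta a_l).\end{aligned}$$

Choose $i$ with $|d_i|\ge k^{-1/2}$, and put $\zeta_i=\zeta_0/a_i$. Then $|\zeta_0|\sqrt k\le|\zeta_i|\le2|\zeta_0|\sqrt k$.

Every term with $j\ne i$ contains the factor $M(\zeta a_i)$, and so vanishes to order at least $n$ at $\zeta_i$. The factor $M'(\zeta a_i)$ vanishes there to order exactly $n-1$. Therefore

$$L^{(n-1)}(\zeta_i)=d_i\,\zeta_ie^{\zeta_i^2/2}\,a_i^{n-1}M^{(n)}(\zeta_0)\prod_{l\ne i}M(\zeta_0a_l/a_i).$$

The choice (10) gives $\eta|l-i|/(2k)\le|a_l/a_i-1|\le\eta$. Also,

$$\prod_{l\ne i}\frac{|l-i|}k=\frac{(i-1)!\,(k-i)!}{k^{k-1}}\ge\frac{k!}{2^{k-1}k^k}\ge(2e)^{-k}.$$

Combining these estimates gives $|L^{(n-1)}(\zeta_i)|\ge e^{-Ck}$.

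On the other hand, $\rho\le1$ implies $E\{e^{tz}\}\le e^{(\kappa+1)t^2/2}$ for real $t$. By the Cauchy–Schwarz inequality,

$$|L^{(n-1)}(\zeta_i)|^2\le\mathbf d^T\mathbf Q\mathbf d\;E\{|z|^{2n-2}e^{2|\zeta_i||z|}\}\le e^{Ck}\,\mathbf d^T\mathbf Q\mathbf d.$$

The two bounds together prove (10). ■

## Appendix C: Proof of (14)

We follow the idea of [8]. That result does not apply directly, because $z$ is a continuous variable determined by $(\boldsymbol\xi,v)$ and the relevant mutual information is infinite. A change of measure removes this difficulty.

Let $\mathbf u(z)$ be the unit vector along $\mathbf s$, or a fixed unit vector when $\mathbf s=\mathbf 0$. Put $Z=\mathbf u(z)^T\boldsymbol\xi$. Then $\|\mathbf s\|=E\{vZ|z\}$, so

$$\mathrm{Tr}\{\mathbf Q\}\le E\{v^2Z^2\}=E'\{Z^2\}.$$

Here $E'$ refers to the law under which $v$ has density $v^2g(v)$, while $\boldsymbol\xi$ is unchanged and independent of $v$.

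Under this law $z$ has variance $\rho+3$. The differential entropy of $v$ is

$$\tfrac12\log(2\pi)+\tfrac32-E'\{\log v^2\}\ge\tfrac12\log(2\pi e),$$

because $E'\{\log v^2\}\le2\log E'|v|=\log(8/\pi)<1$. The mutual information under this law therefore satisfies $I'(\boldsymbol\xi;z)\le\frac12\log(\rho+3)$.

For any fixed unit vector $\mathbf u$, the variable $\mathbf u^T\boldsymbol\xi$ satisfies (2). Averaging that inequality over $t\sim\mathcal N(0,1/(2\kappa))$ gives $E\{e^{(\mathbf u^T\boldsymbol\xi)^2/(4\kappa)}\}\le\sqrt2$. Now apply the Donsker–Varadhan inequality to the joint law of $(\boldsymbol\xi,z)$ and the product of its marginals:

$$\frac{E'\{Z^2\}}{4\kappa}\le I'(\boldsymbol\xi;z)+\log\sqrt2\le\tfrac12\log(2\rho+6).\qquad■$$

## Appendix D: Proof of the threshold in Theorem 3

Let $\mathcal A$ be the support of $\mu$. Let $\Delta$ be the minimum distance between its points, and let $B$ be their largest magnitude.

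### A. The case $R>\mathcal H$

Fix $\mathcal H<R_1<R_2<R$. There are typical sets $\mathcal T\subset\mathcal A^K$ with $|\mathcal T|\le e^{R_1K}$ and $\Pr\{\boldsymbol\xi\in\mathcal T\}\to1$ [16]. Draw $\mathbf a\sim\mathcal N(\mathbf 0,A^2\mathbf I)$ with $A=e^{R_2K}$. Decode by minimizing $|z-\mathbf a^T\boldsymbol\xi'|$ over $\boldsymbol\xi'\in\mathcal T$. A correct decision also recovers $v$.

Suppose that $\boldsymbol\xi\in\mathcal T$ and $|v|\le K$. An error then requires $|\mathbf a^T(\boldsymbol\xi-\boldsymbol\xi')|\le2K$ for some other $\boldsymbol\xi'\in\mathcal T$. For each such vector, this has probability at most $2K/(A\Delta)$. The error probability, averaged over $\mathbf a$, is thus at most

$$\epsilon_K=\Pr\{\boldsymbol\xi\notin\mathcal T\}+\Pr\{|v|>K\}+\frac{2K}{\Delta}e^{-(R_2-R_1)K}\to0.$$

The event $\|\mathbf a\|^2\le2KA^2$ has probability at least $1/2$, so it contains a $2\epsilon_K$-decodable vector. For large $K$, this vector has $\rho\le e^{2RK}$. By Lemma 4 and (4), the quantity (15) tends to one.

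### B. The case $R<\mathcal H$

Suppose that the ratio of traces tends to one along a subsequence with $\rho\le e^{2RK}$. Since $\mathrm{Tr}\{\mathbf J\}\ge K^2/\mathrm{Tr}\{\mathbf{CRB}\}$, we have

$$\sigma^2\mathrm{Tr}\{\mathbf J\}\ge(1-o(1))K\lambda(1+\Gamma).$$

As $\Gamma$ is fixed, (16) forces $\mathrm{Tr}\{\mathbf Q\}=K-o(K)$. Equivalently,

$$\sum_jE\{(s_j-\xi_jv)^2\}=o(K).\tag{19}$$

Fix $\epsilon\in(0,1)$. Choose a quantizer $q=q(v)$ with finitely many values, not depending on $K$, as follows. When $\epsilon\le|v|\le1/\epsilon$, require $|q|\ge\epsilon$ and $|v/q-1|\le\Delta/(4B)$. Otherwise set $q=0$.

From $(z,q)$, estimate $\xi_j$ by the point of $\mathcal A$ nearest to $s_j/q$, or arbitrarily if $q=0$. An error requires either $q=0$ or $|s_j-\xi_jv|\ge\epsilon\Delta/4$. By (19) and Markov's inequality, the error probability averaged over $j$ satisfies $P\le\Pr\{q=0\}+o(1)$.

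Let $h_2$ be the binary entropy function, and let $\mathcal H_q$ be the entropy of $q$. Fano's inequality [16], applied to each coordinate, and the concavity of $h_2$ give

$$K\mathcal H\le I(\boldsymbol\xi;z)+\mathcal H_q+K\left[h_2(P)+P\log|\mathcal A|\right].$$

Here $I(\boldsymbol\xi;z)\le\frac12\log(1+\rho)\le RK+1$. Dividing by $K$, and letting $K\to\infty$ and then $\epsilon\to0$, we obtain $\mathcal H\le R$. This is a contradiction. ■
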